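# Limit Sum Rules for Paraconvex Multifunctions and Reflexivity of the Image Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

For closed convex multifunctions between arbitrary Banach spaces $X$ and $Y$, the coderivative of a sum is given by limit formulas that need no qualification condition. Ngai, Tron, Vu and Théra asked whether $\rho$-paraconvex multifunctions also have a qualification-free sum rule. We show that for closed multifunctions, $\dim X\ge2$ and $\rho=\|\cdot\|^\gamma$ with $1<\gamma\le2$, an exact limit rule exists if and only if $Y$ is reflexive. Here a limit rule is a criterion on nets of coderivative elements at nearby points, or of approximate ones at the reference point. It may use any mode of convergence of the dual variables, but must tolerate high-order displacements of the base points and constant factors in front of $\rho$. The obstruction, constructed for every nonreflexive $Y$, is a pair of paraconvex multifunctions such that, near the origin, every normal to the first graph is a normal to the second at almost the same point. Nevertheless, after the same convex multifunction is added to both, the first has the strictly larger coderivative.

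**Keywords** Paraconvexity · Coderivative · Sum rule · Qualification condition · Reflexivity

**Mathematics Subject Classification** 49J52 · 49J53 · 46B10

## 1 Introduction and Preliminaries

A generalization of convexity is useful to the extent that convex calculus survives in it. That calculus has two kinds of sum rules. Pointwise rules need a qualification condition, such as the one of Attouch and Brezis [2]. Limit rules need none. The formula of Hiriart-Urruty and Phelps [5] uses approximate subgradients at the reference point, and that of Thibault [14] uses exact subgradients at nearby points; see also [1,12]. Both are equalities, valid in every Banach space. For general lower semicontinuous functions, fuzzy sum rules give upper estimates; see [3,7].

Paraconvex multifunctions were introduced by Rolewicz [13]. Jourani [6] proved an open mapping theorem for them, and Mokhtar-Kharroubi [8] gave several characterizations. Ngai, Tron, Vu and Théra [11] showed that their graphs are normally regular. Using the calculus of approximately convex functions [10], they obtained a pointwise coderivative sum rule under two qualification conditions; for the convex case see [9]. Their Open problem 3 asks whether a sum rule is possible without these conditions.

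The pointwise formula cannot hold unconditionally. On $\mathbb R$, let $F_1(x)=[-\sqrt x,+\infty)$ for $x\ge0$, and let $F_2$ have graph $\{(0,0)\}$. At the origin and for the multiplier $1$, the coderivative of $F_1$ is empty, while that of $F_1+F_2$ is $\mathbb R$. The question is therefore whether the limit rules survive. For closed multifunctions, $\dim X\ge2$ and $\rho=\|\cdot\|^\gamma$ with $1<\gamma\le2$, we prove the following.

- Thibault's rule carries over unchanged if and only if $Y$ is finite dimensional.
- If $Y$ is reflexive, the rule becomes exact once the multipliers are required to converge in norm. This holds for every Banach space $X$ and every modulus function.
- If $Y$ is not reflexive, no limit scheme in the sense of Definition 2.2 is exact, whatever it requires of the dual variables.

The last statement is the main result. It separates paraconvex from convex calculus, where exact limit schemes exist in all Banach spaces. We also show that, for closed multifunctions, the second qualification condition of [11] implies the first.

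### 1.1 Notation and Known Results

Throughout, $X$ and $Y$ are real Banach spaces, $\mathbb B_X$ is the closed unit ball of $X$, and $X\times Y$ carries the max-norm. A *modulus function* is a continuous, convex, even function $\rho:X\to[0,+\infty)$ with $\rho(x)=o(\|x\|)$ as $x\to0$. A multifunction $F:X\rightrightarrows Y$ is *$\rho$-paraconvex with constant $\kappa$* if
$$tF(x_1)+(1-t)F(x_2)\subseteq F(tx_1+(1-t)x_2)+\kappa t(1-t)\rho(x_1-x_2)\mathbb B_Y$$
for all $x_1,x_2\in X$ and $t\in[0,1]$. It is *closed* if its graph $\operatorname{gph}F$ is closed. Values that we do not specify are empty. We put
$$d_F(x,y)=d(y,F(x)),\qquad \varphi_F(x,y)=\liminf_{u\to x}d_F(u,y).$$
We write $x^*\in D^*F(x,y)(y^*)$ if $(x^*,-y^*)$ is a Clarke normal to $\operatorname{gph}F$ at $(x,y)$, and we call $y^*$ the *multiplier*.

**Theorem 1.1** ([11, Theorem 3.1]) *Let $F$ be $\rho$-paraconvex with constant $\kappa$, and let $(x,y)\in\operatorname{gph}F$. The Clarke, Bouligand and Fréchet normal cones to $\operatorname{gph}F$ at $(x,y)$ coincide. Moreover, $x^*\in D^*F(x,y)(y^*)$ if and only if*
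$$\langle x^*,u-x\rangle-\langle y^*,v-y\rangle\le\kappa\|y^*\|\rho(u-x)\quad\text{for all }(u,v)\in\operatorname{gph}F.\tag{1}$$

**Theorem 1.2** ([11, Theorem 6.1]) *Let $F_1,F_2$ be $\rho$-paraconvex and let $\bar y_i\in F_i(\bar x)$. Suppose that*

*(i) for some $\tau>0$, one has $\varphi_{F_1+F_2}(x,y_1+y_2)\le\tau(\varphi_{F_1}(x,y_1)+\varphi_{F_2}(x,y_2))$ near $(\bar x,\bar y_1,\bar y_2)$;*

*(ii) $\bigcup_{\lambda\ge0}\lambda\big(\operatorname{Dom}\varphi_{F_1}(\cdot,0)-\operatorname{Dom}\varphi_{F_2}(\cdot,0)\big)$ is a closed subspace of $X$.*

*Then, for all $y^*\in Y^*$,*
$$D^*(F_1+F_2)(\bar x,\bar y_1+\bar y_2)(y^*)=D^*F_1(\bar x,\bar y_1)(y^*)+D^*F_2(\bar x,\bar y_2)(y^*).\tag{2}$$

Our counterexamples use the following hypothesis. It holds when $\dim X\ge2$ and $\rho=\|\cdot\|^\gamma$ with $1<\gamma\le2$.

**(H)** There are a two-dimensional subspace $E\subseteq X$ and $\mu>0$ such that $\rho(x)\ge\mu\|x\|^2$ on $E\cap\mathbb B_X$.

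Under (H), we fix an Auerbach basis $e_1,e_2$ of $E$ and write $(a,s)$ for $ae_1+se_2$. Thus $\|e_i\|=1$ and $|a|,|s|\le\|(a,s)\|$. By convexity, $\rho\ge\mu$ on $E\setminus\mathbb B_X$. Hence
$$a^2\le\frac4\mu\,\rho(a,s)\qquad(|a|\le2,\ s\in\mathbb R).\tag{3}$$

## 2 Limit Schemes for the Coderivative of a Sum

To prove that no limit rule exists, we must say what such a rule is. We begin with the information it may use.

**Definition 2.1** *(Certificates)* Let $(\bar x,\bar y)\in\operatorname{gph}F$. A tuple
$$\xi=(x,y,x^*,y^*,c,\varepsilon)\in X\times Y\times X^*\times Y^*\times[0,+\infty)^2$$
is a *certificate* of $F$ at $(\bar x,\bar y)$ if its *base point* $(x,y)$ lies in $\operatorname{gph}F$,
$$\langle x^*,u-x\rangle-\langle y^*,v-y\rangle\le c\rho(u-x)+\varepsilon\quad\text{for all }(u,v)\in\operatorname{gph}F,\tag{4}$$
and either $\varepsilon=0$ or $(x,y)=(\bar x,\bar y)$. The *gap* of a tuple is
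$$g(\xi)=\langle x^*,x-\bar x\rangle-\langle y^*,y-\bar y\rangle.$$

By Theorem 1.1, the certificates of a paraconvex $F$ with $\varepsilon=0$ describe exactly its coderivative elements. The remaining certificates describe approximate coderivative elements at the reference point.

Let $p\ge1$ be an integer. A *$p$-displacement* of $\xi$ replaces its base point by a point $(x',y')$ such that
$$\|(x',y')-(x,y)\|\le\|x-\bar x\|^p,\qquad|\langle x^*,x'-x\rangle|+|\langle y^*,y'-y\rangle|\le\frac{|g(\xi)|}{p+1}.\tag{5}$$

**Definition 2.2** *(Limit schemes)* A *limit scheme* $\mathcal R$ assigns to each $\zeta=(\bar x,\bar y_1,\bar y_2,x^*,y^*)$ a class $\mathcal R(\zeta)$ of nets of pairs of tuples $\xi_i=(x_i,y_i,x_i^*,y_i^*,c_i,\varepsilon_i)$, $i=1,2$. We suppress the net index and require two properties.

(R1) Along each net in $\mathcal R(\zeta)$, one has $(x_i,y_i)\to(\bar x,\bar y_i)$.

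(R2) For some $p$, the class $\mathcal R(\zeta)$ is stable under passing to a tail, multiplying $c_1,c_2$ by a constant $K\ge1$, and applying $p$-displacements to the terms.

The scheme is *exact* for a class of multifunctions if, for all $F_1,F_2$ in the class and all $\zeta$ with $\bar y_i\in F_i(\bar x)$, the relation
$$x^*\in D^*(F_1+F_2)(\bar x,\bar y_1+\bar y_2)(y^*)\tag{6}$$
holds precisely when $\mathcal R(\zeta)$ contains a net in which every $\xi_i$ is a certificate of $F_i$ at $(\bar x,\bar y_i)$.

The operations in (R2) leave $x_i^*$, $y_i^*$ and $\varepsilon_i$ untouched, so a scheme may impose arbitrary conditions on these variables. It may also prescribe the sign or the order of decay of the gaps, or require, for instance, that $\|y_i^*\|\|x_i-\bar x\|^\gamma\to0$.

**Example 2.1** Consider the nets satisfying (R1) and
$$g(\xi_i)\to0,\qquad\varepsilon_i\to0,\qquad x_1^*+x_2^*\overset{w^*}{\to}x^*,\qquad y_i^*\overset{w^*}{\to}y^*.$$
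Among them, we single out three limit schemes:

- $\mathcal R_0$ consists of those with $(x_i,y_i)=(\bar x,\bar y_i)$ and $c_i=0$;
- $\mathcal R_w$ consists of those with $\varepsilon_i=0$;
- $\mathcal R_s$ consists of those with $\varepsilon_i=0$ and $\|y_i^*-y^*\|\to0$.

Suppose that $F_1,F_2$ have closed convex graphs. Then (6) says that $(x^*,-y^*,-y^*)$ is normal to $C_1\cap C_2$ at $(\bar x,\bar y_1,\bar y_2)$, where $C_i=\{(x,y_1,y_2):y_i\in F_i(x)\}$. Applied to the indicator functions of $C_1$ and $C_2$, the formulas of [5] and [14] state, respectively, that $\mathcal R_0$ and $\mathcal R_w$ are exact for closed convex multifunctions between any Banach spaces.

## 3 A Qualification-Free Sum Rule for Reflexive Image Spaces

The following lemma is a quantitative variant of [11, Lemma 4.1].

**Lemma 3.1** *Let $Y$ be reflexive and let $F$ be closed and $\rho$-paraconvex with constant $\kappa$. Suppose that $(u_n,v_n)\in\operatorname{gph}F$ converges weakly to $(u,v)$, and that $\rho(u_n-u_l)\le\eta$ for all large $n,l$. Then $F(u)$ meets $v+\kappa\eta\mathbb B_Y$.*

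***Proof*** We first check a form of the approximate Jensen inequality [11, Lemma 2.1]. Let $w$ be a convex combination of finitely many graph points $w_j=(u_j,v_j)$ with $\rho(u_j-u_l)\le\eta$ for all $j,l$. We claim that
$$d_F(w)\le\kappa\eta.\tag{7}$$
Paraconvexity shows that $d_F(w)$ is finite and that
$$d_F(w+t(w_j-w))\le(1-t)d_F(w)+\kappa t\eta\qquad(0<t<1).$$
The point $w$ is the same convex combination of the points $w+t(w_j-w)$. Finitely many further uses of paraconvexity, each with an error $o(t)$, give $d_F(w)\le(1-t)d_F(w)+\kappa t\eta+o(t)$. This proves (7).

By Mazur's lemma, suitable convex combinations $(U_k,V_k)$ of tails of the sequence converge in norm to $(u,v)$. By (7), there are $W_k\in F(U_k)$ with $\|W_k-V_k\|\le\kappa\eta+1/k$. Passing to a subsequence, we may assume that $W_k$ converges weakly to some $W\in v+\kappa\eta\mathbb B_Y$.

Apply Mazur's lemma again, now to $(U_k,W_k)$. Since $\rho(U_k-U_l)\to0$, inequality (7) shows that $d_F$ tends to zero along the resulting combinations, which converge in norm to $(u,W)$. As $F$ is closed, $W\in F(u)$. □

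**Theorem 3.1** *Let $Y$ be reflexive, let $F_1,F_2:X\rightrightarrows Y$ be closed and $\rho$-paraconvex, and let $\bar y_i\in F_i(\bar x)$. Then (6) holds if and only if there are nets $(x_i,y_i)\in\operatorname{gph}F_i$ and $x_i^*\in D^*F_i(x_i,y_i)(y_i^*)$ such that*
$$(x_i,y_i)\to(\bar x,\bar y_i),\quad\|y_i^*-y^*\|\to0,\quad\langle x_i^*,x_i-\bar x\rangle\to0,\quad x_1^*+x_2^*\overset{w^*}{\to}x^*.$$
*Thus $\mathcal R_s$ is exact for closed $\rho$-paraconvex multifunctions. If $X$ is also reflexive, one may use sequences with $\|x_1^*+x_2^*-x^*\|\to0$.*

***Proof*** Assume that $\bar x=0$ and $\bar y_i=0$, and let $\kappa$ be a common constant for $F_1,F_2$. By Theorem 1.1, relation (6) means that
$$\langle x^*,u\rangle-\langle y^*,v_1+v_2\rangle\le2\kappa\|y^*\|\rho(u)\qquad(v_i\in F_i(u)).\tag{8}$$
If the nets exist, we obtain (8) by adding their inequalities (1) and passing to the limit.

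For the converse, we combine Lemma 3.1 with the usual decoupling method [3]. Fix $\delta\in(0,1)$ and a closed reflexive subspace $L\subseteq X$. Choose $\theta,r>0$ such that $12\kappa\theta\|y^*\|\le\delta$ and $\rho(u)\le\theta\|u\|$ for $\|u\|\le3r$. Let $S$ be the set of points
$$\omega=(w,x_1,y_1,x_2,y_2)\in L\times\operatorname{gph}F_1\times\operatorname{gph}F_2$$
whose five components have norm at most $r$. Give the product the sum norm, and put
$$\Phi_n(\omega)=\langle y^*,y_1+y_2\rangle-\langle x^*,w\rangle+\delta\|w\|+\sum_{i=1}^2\big(\delta\|y_i\|+n\|x_i-w\|\big).$$
Ekeland's principle provides $\omega_n\in S$ with $\Phi_n(\omega_n)\le\Phi_n(0)=0$ that minimizes $\Phi_n+\delta\|\cdot-\omega_n\|$ on $S$. We claim that its components satisfy
$$\|w^n\|+\sum_{i=1}^2\big(\|y_i^n\|+n\|x_i^n-w^n\|\big)\to0.\tag{9}$$

Since $\Phi_n(\omega_n)\le0$, we have $x_i^n-w^n\to0$. Every subsequence has a further subsequence along which $w^n\rightharpoonup u$, $y_i^n\rightharpoonup v_i$ and $\|w^n\|\to\tau\le r$. For each $\tau'\in(2\tau,3r)$, Lemma 3.1 gives a point of $F_i(u)$ within $\kappa\theta\tau'$ of $v_i$. Inserting these points in (8) and letting $\tau'\downarrow2\tau$ yields
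$$\langle y^*,v_1+v_2\rangle-\langle x^*,u\rangle\ge-6\kappa\theta\|y^*\|\tau\ge-\delta\tau/2.$$
Along this subsequence, therefore,
$$\frac{\delta\tau}2+\limsup_n\sum_{i=1}^2\big(\delta\|y_i^n\|+n\|x_i^n-w^n\|\big)\le0.$$
This proves (9).

For large $n$, the norm constraints defining $S$ are thus inactive. The Clarke optimality condition and the product formula for normal cones [4, Sect. 2.4] give $u_i^*\in n\mathbb B_{X^*}$ and $x_i^*\in D^*F_i(x_i^n,y_i^n)(y_i^*)$, all depending on $n$, such that
$$\|x_i^*+u_i^*\|\le\delta,\qquad\|y_i^*-y^*\|\le2\delta,\qquad\|(x^*+u_1^*+u_2^*)|_L\|\le2\delta.$$
Hence $\|x_i^*\|\le n+1$ and $\|(x_1^*+x_2^*-x^*)|_L\|\le4\delta$. By (9),
$$\sum_{i=1}^2\langle x_i^*,x_i^n\rangle=\sum_{i=1}^2\langle x_i^*,x_i^n-w^n\rangle+\langle x_1^*+x_2^*,w^n\rangle\to0.$$
Taking $(u,v)=(0,0)$ in (1) shows that each $\langle x_i^*,x_i^n\rangle$ has nonnegative lower limit. So both tend to zero.

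Choose $n$ such that $\|(x_i^n,y_i^n)\|\le\delta$ and $|\langle x_i^*,x_i^n\rangle|\le\delta$. Indexing these choices by $\delta$ and by the finite-dimensional subspaces $L$ gives the required nets. If $X$ is reflexive, take $L=X$ and let $\delta\to0$ along a sequence. □

Norm convergence of the multipliers cannot be relaxed to weak* convergence, even in a Hilbert space.

**Proposition 3.1** *If (H) holds and $\dim Y=\infty$, then $\mathcal R_w$ is not exact for closed $\rho$-paraconvex multifunctions.*

***Proof*** Let $(b_j)_{j\ge2}$ be a normalized basic sequence in $Y$, and put $\psi(a)=\sum_{j\ge2}a^jb_j/j!$. Set $F_1(ae_1)=\{\psi(a)\}$ for $|a|\le1$, and $F_2\equiv\{0\}$. Since $\psi''$ is bounded on $[-1,1]$, inequality (3) shows that $F_1$ is $\rho$-paraconvex. Fix $x^*$ with $\langle x^*,e_1\rangle=1$. Then $x^*\notin D^*(F_1+F_2)(0,0)(0)$.

The vectors $\psi(a),\psi'(a)$, $0<a<1$, are linearly independent. Indeed, a linear relation among them would also hold with $\psi$ replaced by any polynomial divisible by $a^2$, and Hermite interpolation forces it to be trivial.

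Hence, given a finite-dimensional subspace $V\subseteq Y$ and $\delta\in(0,1)$, there is $a\in(0,\delta)$ with $\psi'(a)\notin V+\mathbb R\psi(a)$. Choose $y_1^*$ vanishing on $V+\mathbb R\psi(a)$ with $\langle y_1^*,\psi'(a)\rangle=1$. Then $x^*\in D^*F_1(ae_1,\psi(a))(y_1^*)$, and the gap equals $a$. Paired with the zero certificate of $F_2$ and indexed by $(V,\delta)$, these elements form a net in $\mathcal R_w(0,0,0,x^*,0)$. □

## 4 Failure of Limit Schemes for Nonreflexive Image Spaces

The construction starts from two planar sets. For odd $m$, the curve $r=a^m$ meets the axis $r=0$ only at the origin, whereas the region $|r|\le d(a,\Lambda)^2$ contains this axis. For a suitable set $\Lambda$, every normal to the curve near the origin is a normal to the region at almost the same point. A vector of $Y^{**}\setminus Y$ will supply an $r$-direction that is available while a parameter $s$ is positive and disappears at $s=0$. Restricting to $s=0$, which can be done by adding a convex multifunction, then amounts to intersecting with the axis.

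**Theorem 4.1** *Assume (H), let $Y$ be nonreflexive, and let $p\ge1$ be an integer. Let $G$ be the multifunction with graph $\mathbb Re_1\times\{0\}$. There are closed $\rho$-paraconvex multifunctions $P,Q:X\rightrightarrows Y$ with bounded graphs containing $(0,0)$, a constant $K\ge1$ and a neighborhood $U$ of $(0,0)$ with the following properties.*

*(a) For every $y^*\in Y^*$,*
$$D^*(P+G)(0,0)(y^*)=X^*,\qquad D^*(Q+G)(0,0)(y^*)=\{x^*:\langle x^*,e_1\rangle=0\}.$$

*(b) Let $(x,y,x^*,y^*,c,\varepsilon)$ be a certificate of $P$ at $(0,0)$ with $(x,y)\in U$. Then there is a point $(x',y')$ satisfying (5) such that $(x',y',x^*,y^*,Kc,\varepsilon)$ is a certificate of $Q$ at $(0,0)$.*

***Proof*** *Step 1: Construction.* Choose a separable nonreflexive closed subspace $Y_0\subseteq Y$ and a norm-one vector $z^{**}\in Y_0^{**}\setminus Y_0$. We use the classical fact that $\ker z^{**}$ separates the points of $Y_0$: a vector annihilated by it is a multiple of $z^{**}$, hence zero.

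By separability, some sequence $(f_n)$ in $\ker z^{**}$ separates the points of $Y_0$, and we may assume that $\|f_n\|\le1/n$. Then
$$q(y)=\sup_n|f_n(y)|$$
is a continuous norm on $Y_0$. Take $f\in Y_0^*$ with $z^{**}(f)=1$. Helly's lemma gives $z_n\in Y_0$ such that
$$\|z_n\|\le2,\qquad f(z_n)=1,\qquad f_j(z_n)=0\quad(j\le n).$$
In particular, $q(z_n)\le2/n$.

Put
$$m=2p+3,\quad h(a)=a^m,\quad\Lambda=\{0\}\cup\{\pm n^{-1/p}:n\ge1\},\quad k(a)=d(a,\Lambda)^2.$$
The curve $\Gamma=\{(a,h(a)):|a|\le1\}\subset\mathbb R^2$ is symmetric about the origin and is not contained in a line. So we may fix $b\in(0,1/2]$ with
$$[-2b,2b]^2\subseteq\operatorname{co}\Gamma.\tag{10}$$
For $0\le s\le1$, define
$$\begin{aligned}P(a,s)&=\{y\in Y_0:\ \|y\|\le5,\ q(y)\le s,\ f(y)=h(a)\}&&(|a|\le1),\\ Q(a,s)&=\{y\in Y_0:\ \|y\|\le1,\ q(y)\le s,\ |f(y)|\le k(a)\}&&(|a|\le b).\end{aligned}$$
Both graphs are closed and bounded. Since $q$ is a norm,
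$$\operatorname{gph}(P+G)=\{(0,0)\},\qquad\operatorname{gph}(Q+G)=[-b,b]e_1\times\{0\}.$$
This proves (a).

*Step 2: Paraconvexity.* Let $F$ be $P$ or $Q$, and let $R$ be $5$ or $1$ accordingly. Take $y_j\in F(a_j,s_j)$ for $j=1,2$, and $t\in(0,1)$. Denote the convex combinations with weights $t,1-t$ by $a,s,y$, and put
$$\Delta=m^2t(1-t)(a_1-a_2)^2.$$
If $a_1=a_2$ or $s=0$, the definitions give $y\in F(a,s)$. So assume that $\Delta>0$ and $s>0$.

We have $|h''|\le m^2$ on $[-1,1]$, and the function $k(u)-u^2=\inf_{\lambda\in\Lambda}(\lambda^2-2\lambda u)$ is concave. Hence there is a number $r$ with $|r-f(y)|\le\Delta$ such that $r=h(a)$ if $F=P$, and $|r|\le k(a)$ if $F=Q$. Set
$$v=(1-\theta)y+\big(r-(1-\theta)f(y)\big)z_n.$$
Choosing first $\theta>0$ small and then $n$ large, we obtain
$$f(v)=r,\qquad q(v)\le s,\qquad\|v-y\|\le3\Delta.$$

It remains to restore the norm bound. There is $v_0\in F(a,s)$ with $\|v_0\|\le R/2$: take $h(a)z_n$ with $n$ large for $P$, and $0$ for $Q$. With $\tau=3\Delta/(3\Delta+R/2)$, the point $(1-\tau)v+\tau v_0$ has norm at most $R$, and so belongs to $F(a,s)$. Its distance from $y$ is at most $3\Delta+3R\tau/2\le12\Delta$. By (3), $F$ is $\rho$-paraconvex with constant $48m^2/\mu$.

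We turn to (b). Put
$$\rho_0=\max\{\rho(u,t):|u|\le2,\ |t|\le1\},\qquad K=1+\frac{8\rho_0}{b\mu}.$$
Let $\xi$ be a certificate of $P$ with base point $(x,y)$, where $x=(a,s)$. Write $\alpha=\langle x^*,e_1\rangle$ and $\beta=\langle x^*,e_2\rangle$. We take $U$ so small that $|a|\le b$, $s<1$ and $\|y\|\le1/2$. In Step 5 we shrink it further, independently of $\xi$. From now on, $u$ and $t$ denote real coordinates in $E$.

*Step 3: The case $a=0$.* Here $(x,y)\in\operatorname{gph}Q$, and we keep this base point. Let $((u,t),v)\in\operatorname{gph}Q$ with $q(v)<t$, and put $r=f(v)$. Both $|r|$ and $|h(u)|$ are at most $u^2\le b$. For a suitable sign, therefore,
$$(u,r)=(1-\theta)(u,h(u))+\theta(u,\pm2b),\qquad0\le\theta\le\min\{1,2u^2/b\}.$$
By (10), $(u,r)$ is a finite convex combination of points $(u_j,h(u_j))\in\Gamma$, in which the points with $u_j\ne u$ have total weight at most $\theta$.

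Put $v_j=v+(h(u_j)-r)z_n$. For large $n$, the points $((u_j,t),v_j)$ lie in $\operatorname{gph}P$, and their barycenter is $((u,t),v)$. Averaging (4) over them and using (3), we get
$$\alpha u+\beta(t-s)-\langle y^*,v-y\rangle\le c\big(\rho(u,t-s)+\theta\rho_0\big)+\varepsilon\le Kc\rho(u,t-s)+\varepsilon.$$
The points with $q(v)<t$ are dense in $\operatorname{gph}Q$, as one sees by moving $(t,v)$ slightly towards $(1,0)$. So the inequality holds on the whole graph, and (b) follows in this case.

*Step 4: Normals to $\operatorname{gph}P$ when $a\ne0$.* Now $\varepsilon=0$ and $s>0$. Fix $N\ge10/s$, and put
$$z=z_N,\qquad M=\langle y^*,z\rangle,\qquad\ell=y^*|_{Y_0}-Mf.$$
Then $\ell(z)=0$. By the choice of $N$,
$$\|v\|\le5,\quad t\ge s/2,\quad\max_{n\le N}|f_n(v)|\le t\quad\Longrightarrow\quad q(v)\le t.\tag{11}$$

It follows that $y+(h(u)-h(a))z\in P(u,s)$ for all $|u|\le1$. Thus (4) gives
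$$\alpha(u-a)-M(h(u)-h(a))\le c\rho(u-a,0)\qquad(|u|\le1).$$
Letting $u\to a$ from both sides determines $\alpha$. Averaging over representations of $(a,\pm2b)$ given by (10) bounds $M$. The results are
$$\alpha=Mh'(a),\qquad|M|\le c\rho_0/b.\tag{12}$$

Next let $v\in Y_0$ and $t\ge q(v)$. By (11), for small $\tau>0$,
$$y+\tau\big(v-y-f(v-y)z\big)\in P\big(a,s+\tau(t-s)\big).$$
Insert this point in (4), divide by $\tau$ and let $\tau\downarrow0$. We obtain
$$\beta(t-s)-\ell(v-y)\le0\qquad(v\in Y_0,\ t\ge q(v)).\tag{13}$$
The choices $(t,v)=(0,0)$ and $(2s,2y)$ give $\beta s=\ell(y)$. Consequently,
$$g(\xi)=\alpha a-Mh(a)=(m-1)Ma^m.\tag{14}$$

*Step 5: Transfer of these normals to $\operatorname{gph}Q$.* Choose $\sigma\in\{-1,1\}$ with $M=\sigma|M|$, and let $\lambda\in\Lambda$ be nearest to $a$. Define
$$\eta=-\tfrac12\sigma h'(a),\qquad a'=\lambda+\eta,\qquad x'=(a',s),\qquad y'=y-\big(\sigma\eta^2+h(a)\big)z.$$
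As $a\to0$, the distances from $\lambda$ to its two neighbors in $\Lambda$ are asymptotic to $|a|^{p+1}/p$, whereas $|\eta|=\frac m2|a|^{2p+2}$. Hence, for $U$ small enough,
$$k(a')=\eta^2,\qquad|a'-a|=O(|a|^{p+1}),\qquad\|y'-y\|=O(|a|^m),\tag{15}$$
with constants depending only on $p$. We may also assume that $|a'|\le b$ and $\|y'\|\le1$. We have $f(y')=-\sigma\eta^2$, and $q(y')\le s$ by (11). Thus $(x',y')\in\operatorname{gph}Q$.

Let $((u,t),v)\in\operatorname{gph}Q$. Since $\ell(z)=0$, inequality (13) also holds with $y'$ in place of $y$. Moreover, $\alpha=-2|M|\eta$ and $|f(v)|\le(u-\lambda)^2$. Therefore
$$\begin{aligned}\alpha(u-a')+\beta(t-s)-\langle y^*,v-y'\rangle&\le\alpha(u-a')-M\big(f(v)-f(y')\big)\\&\le|M|\big(-2\eta(u-a')+(u-\lambda)^2-\eta^2\big)\\&=|M|(u-a')^2\\&\le Kc\rho(u-a',t-s),\end{aligned}$$
where the last line uses (3) and (12). So $(x',y',x^*,y^*,Kc,0)$ is a certificate of $Q$.

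It remains to check (5). Its first inequality follows from (15) and $|a|\le\|x\|$, once $U$ is small enough. For the second, (12) and (15) give
$$|\langle x^*,x'-x\rangle|+|\langle y^*,y'-y\rangle|\le|M|\big(|h'(a)||a'-a|+\eta^2+|a|^m\big)\le2|M||a|^m$$
for small $a$. By (14), the right side equals $|g(\xi)|/(p+1)$. □

**Theorem 4.2** *Assume (H). Then the following assertions are equivalent:*

*(a) $Y$ is reflexive;*

*(b) $\mathcal R_s$ is exact for closed $\rho$-paraconvex multifunctions $X\rightrightarrows Y$;*

*(c) some limit scheme is exact for this class.*

*Moreover, $\mathcal R_w$ is exact for this class if and only if $\dim Y<\infty$.*

***Proof*** The implication (a)⇒(b) is Theorem 3.1, and (b)⇒(c) is clear.

Suppose that $\mathcal R$ is exact and $Y$ is not reflexive. Fix $x^*$ with $\langle x^*,e_1\rangle=1$, and put $\zeta=(0,0,0,x^*,0)$. Let $p$ be given by (R2) for $\mathcal R(\zeta)$, and apply Theorem 4.1 with this $p$.

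Since $x^*\in D^*(P+G)(0,0)(0)$, the class $\mathcal R(\zeta)$ contains a net of certificates of $P$ and $G$. By (R1), the base points of the first components lie in $U$ on some tail. On this tail, multiply $c_1,c_2$ by $K$ and displace those base points as in Theorem 4.1(b). The new net consists of certificates of $Q$ and $G$, and it belongs to $\mathcal R(\zeta)$ by (R2). Exactness now gives $x^*\in D^*(Q+G)(0,0)(0)$, contradicting Theorem 4.1(a).

Finally, $\mathcal R_w=\mathcal R_s$ when $\dim Y<\infty$, and Proposition 3.1 covers the case $\dim Y=\infty$. □

***Remark 4.1*** The multifunctions $P$, $Q$ and $G$ satisfy the regularity conclusions of Theorem 1.1 at every point. The failure therefore does not depend on whether Clarke, Bouligand or Fréchet normals are used.

The construction needs two dimensions in $X$, and we leave the remaining case open.

**Open problem 1** *Let $X=\mathbb R$, $\rho(x)=x^2$, and let $Y$ be nonreflexive. Is some limit scheme exact for closed $\rho$-paraconvex multifunctions?*

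## 5 Redundancy of the First Qualification Condition

It is shown in [11, Lemma 6.1] that condition (i) of Theorem 1.2 holds for closed paraconvex multifunctions if $Y$ is reflexive or if $\bar x$ is interior to one of the domains. The Robinson–Ursescu iteration, adapted to paraconvexity in [6], shows that it always follows from (ii).

**Proposition 5.1** *Let $F_1,F_2$ be closed $\rho$-paraconvex multifunctions between Banach spaces that satisfy condition (ii) of Theorem 1.2. Then*
$$\varphi_{F_1+F_2}(x,y_1+y_2)\le\varphi_{F_1}(x,y_1)+\varphi_{F_2}(x,y_2)\quad\text{for all }x,y_1,y_2.$$
*In particular, (2) holds under (ii) alone.*

***Proof*** We may assume that the right side is finite and that $x=0$. Let $Z$ be the subspace in (ii), and let $\kappa$ be a common constant. Put
$$A_i(R)=\{u:\ \|u\|\le R,\ \rho(2u)\le R,\ F_i(u)\cap R\mathbb B_Y\ne\emptyset\}$$
and $A(R)=\operatorname{cl}(A_1(R)-A_2(R))\subseteq Z$. Every point of $\operatorname{Dom}\varphi_{F_i}(\cdot,0)$, including $0$, lies in $\operatorname{cl}A_i(R)$ for some $R$.

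Since $\rho(u-u')\le\frac12(\rho(2u)+\rho(2u'))$, every segment with endpoints in $A(R)$ lies in $A((1+\kappa)R)$. Hence $Z=\bigcup_{n,R\in\mathbb N}nA(R)$. By Baire's theorem, some $A(R)$ has an interior point $z$ relative to $Z$. A negative multiple of $z$ lies in some $A(R')$, so the segment property yields $r,R>0$ with $r\mathbb B_Z\subseteq A(R)$.

Choose $(u_i^n,v_i^n)\in\operatorname{gph}F_i$ with $u_i^n\to0$ and $\|v_i^n-y_i\|\to\varphi_{F_i}(0,y_i)$. Put $M=1+\sup_{i,n}\|v_i^n\|$, and take $\eta\in(0,1)$ such that $\rho(2u)\le R$ for $\|u\|\le\eta$.

Consider any $(u_i,v_i)\in\operatorname{gph}F_i$ with $\|u_i\|\le\eta$, $\|v_i\|\le M$ and $\delta=\|u_1-u_2\|>0$. As $u_1-u_2\in Z$, there are $a_i\in A_i(R)$ with
$$\big\|a_1-a_2+\tfrac r\delta(u_1-u_2)\big\|\le r/2.$$
Set $t=\delta/(r+\delta)$ and $u_i'=(1-t)u_i+ta_i$. Then $\|u_1'-u_2'\|\le\delta/2$. Paraconvexity gives $v_i'\in F_i(u_i')$ with
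$$\|(u_i',v_i')-(u_i,v_i)\|\le C\delta,\qquad C=\big((1+\kappa)R+M\big)/r.$$

Iterate this step from $(u_i^n,v_i^n)$, stopping if the first components coincide. The total displacement is at most $2C\|u_1^n-u_2^n\|$, so for large $n$ the bounds $\eta$ and $M$ are respected throughout. By closedness, the iteration converges to points $(u^n,w_i^n)\in\operatorname{gph}F_i$ with a common first component. They satisfy $u^n\to0$ and $\|w_i^n-v_i^n\|\to0$. Since $w_1^n+w_2^n\in(F_1+F_2)(u^n)$, the inequality follows. □

## 6 Conclusions

For closed paraconvex multifunctions, the first qualification condition in the sum rule of [11] can always be omitted. When the image space is reflexive, the second can be omitted as well, provided the pointwise formula is replaced by a limit formula with norm convergent multipliers. Under (H), reflexivity is necessary for any limit scheme to be exact, although convex multifunctions admit exact schemes in every Banach space.

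## References

1. Attouch, H., Baillon, J.-B., Théra, M.: Variational sum of monotone operators. J. Convex Anal. **1**, 1–29 (1994)
2. Attouch, H., Brezis, H.: Duality for the sum of convex functions in general Banach spaces. In: Aspects of Mathematics and Its Applications, pp. 125–133. North-Holland, Amsterdam (1986)
3. Borwein, J.M., Zhu, Q.J.: Techniques of Variational Analysis. Springer, New York (2005)
4. Clarke, F.H.: Optimization and Nonsmooth Analysis, 2nd edn. SIAM, Philadelphia (1990)
5. Hiriart-Urruty, J.-B., Phelps, R.R.: Subdifferential calculus using $\varepsilon$-subdifferentials. J. Funct. Anal. **118**, 154–166 (1993)
6. Jourani, A.: Open mapping theorem and inversion theorem for $\gamma$-paraconvex multivalued mappings and applications. Studia Math. **117**, 123–136 (1996)
7. Lassonde, M.: Subdifferential stability and subdifferential sum rules. arXiv:1812.11464
8. Mokhtar-Kharroubi, H.: Characterizations and classification of paraconvex multimaps. Control Cybernet. **51**, 303–325 (2022)
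9. Mordukhovich, B.S., Nam, N.M., Rector, R.B., Tran, T.: Variational geometric approach to generalized differential and Fenchel conjugate calculi in convex analysis. arXiv:1606.08749
10. Ngai, H.V., Luc, D.T., Théra, M.: Approximate convex functions. J. Nonlinear Convex Anal. **1**, 155–176 (2000)
11. Ngai, H.V., Tron, N.H., Vu, N.V., Théra, M.: Variational analysis of paraconvex multifunctions. J. Optim. Theory Appl. **193**, 180–218 (2022)
12. Penot, J.-P.: Subdifferential calculus without qualification assumptions. J. Convex Anal. **3**, 207–219 (1996)
13. Rolewicz, S.: On $\gamma$-paraconvex multifunctions. Math. Japon. **24**, 293–300 (1979/80)
14. Thibault, L.: Sequential convex subdifferential calculus and sequential Lagrange multipliers. SIAM J. Control Optim. **35**, 1434–1444 (1997)
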